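# Decentralized Optimization via Decomposition without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decomposition-based decentralized optimization, each agent splits its objective into two convex parts and may change the split at every iteration. For smooth, strongly convex objectives, the states are known to converge whenever the split converges, however slowly. This paper determines exactly which convex objectives keep that guarantee. They are the *locally cylindrical* functions, which include the objectives of LASSO, logistic regression and support vector machines. A norm is locally cylindrical only if it is polyhedral. Inside this class, no smoothness or uniqueness of the solution is needed, and the split need not even converge. Every convex function outside it gives a problem on which a convergent split keeps the agents moving forever. For arbitrary smooth convex objectives, square-summable changes of the split restore convergence, and a two-agent rendezvous problem shows that the exponent two is sharp.

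## I. Introduction

We study $N$ networked agents that seek a common solution of

$$\min_{u\in\mathbb R^n}\ F(u)=\sum_{i=1}^N f_i(u),\tag{1}$$

where the convex function $f_i:\mathbb R^n\to\mathbb R$ is held by agent $i$ alone. In sparse regression, classification and rendezvous problems, the $f_i$ are often not strongly convex, and (1) can have many solutions.

To conceal the $f_i$, Zhang, Gao and Wang [1] let agent $i$ write $f_i=f_i^{\alpha k}+f_i^{\beta k}$ at iteration $k$. They then run proximal Jacobian ADMM [2] on the resulting $2N$ functions. Their convergence theorem has an unusual feature: the split must converge, but no rate is required. An agent may therefore keep disguising its objective with changes that die out as slowly as it likes. The proof follows the tracking analysis of [3] and needs both parts to be smooth and strongly convex. We ask for which objectives this freedom survives.

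The usual way to treat perturbed splitting methods without strong convexity is to assume that the perturbations are summable [4]–[6], which is a rate condition. The closest rate-free results known to us concern alternating projections onto converging sets [7]. There, convergence holds if the limit sets meet at a strongly exposed point or if their intersection has interior, but it can fail for two squares in the plane. A decomposition has a structure that those perturbations lack, since the sum of the parts never changes. We show that this structure allows solution sets of every dimension, under a condition that cannot be weakened for the class as a whole.

*Contributions:* We prove that the algorithm of [1] converges on locally cylindrical objectives for every bounded split whose successive changes tend to zero (Theorem 1). This contains the convergence theorem of [1]. We then prove that no other convex function can be added to the class (Theorem 2 and Corollary 1). Finally, for arbitrary smooth convex objectives, we replace the classical summability condition by square summability and show that this is sharp (Theorems 3 and 4). Our subject is convergence, and we make no claim about privacy.

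*Organization:* Sec. II recalls the algorithm, and Sec. III introduces locally cylindrical functions. Sec. IV proves convergence, and Sec. V proves the converse. Sec. VI treats smooth objectives, and Sec. VII concludes.

## II. Background

We first describe the algorithm and then the ways in which a split may vary. Standard facts about convex functions are taken from [8]. The letter $c$ denotes constants that do not depend on $k$.

### A. Function Decomposition

The agents communicate over an undirected graph $G$. Agent $i$ runs a public node with objective $f_i^{\alpha k}$, which keeps the edges of $G$. It also runs a hidden node with objective $f_i^{\beta k}$, attached only to its public node. Index the nodes of this virtual network by $l=1,\dots,2N$, and write $h^k=(h_l^k)_l$ for their objectives. Thus $\sum_l h_l^k=F$.

Let $A$ be the edge-node incidence matrix of the virtual network, $D_l$ its degrees, $\gamma_l>0$ the proximal coefficients, and $\rho>0$ the penalty. All matrices act blockwise on tuples of vectors in $\mathbb R^n$. Put

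$$w_l=\gamma_l+D_l,\qquad Q=\operatorname{diag}(w_l)-A^TA .$$

**Algorithm I** [1]. Choose $x^0=(x_l^0)_l$, set $\lambda^0=Ax^0$, and iterate

$$g^{k+1}+A^T\lambda^{k+1}+\rho Q(x^{k+1}-x^k)=0,\qquad g_l^{k+1}\in\partial h_l^{k+1}(x_l^{k+1}),\tag{2}$$

$$\lambda^{k+1}=\lambda^k+\rho Ax^{k+1}.\tag{3}$$

Because $Q+A^TA$ is diagonal and positive, substituting (3) into (2) gives one proximal step at each node. Note that $\lambda^k\in\operatorname{range}A$. Summing the rows of (2) gives

$$\bar x^{k+1}=\bar x^k-\tau\sum_l g_l^{k+1},\qquad\text{where}\quad \bar x=\frac{\sum_l w_lx_l}{\sum_l w_l},\quad \tau=\frac1{\rho\sum_l w_l}.\tag{4}$$

The following assumption is in force throughout. Its condition on $Q$ is the one used in [1].

**Assumption 1.** The graph $G$ is connected, $Q\succeq0$, every $h_l^k:\mathbb R^n\to\mathbb R$ is convex, and the solution set $S$ of (1) is nonempty.

We say that Algorithm I *converges* if all the states $x_l^k$ tend to one point of $S$.

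### B. Decomposition Model

A split is called

- *convergent* if $f_i^{\alpha k}(u)$ has a finite limit for all $i$ and $u$;
- *slowly varying* if, for all $i$ and $u$, the sequence $f_i^{\alpha k}(u)$ is bounded and $f_i^{\alpha(k+1)}(u)-f_i^{\alpha k}(u)\to0$;
- *linear* if $f_i^{\alpha k}(u)=\langle b_i^k,u\rangle$.

Convergent splits are slowly varying. Linear splits are the example suggested in [1] with the strong convexity modulus set to zero. They are available for every convex $f_i$.

## III. Locally Cylindrical Functions

**Definition 1.** A convex function $f:\mathbb R^n\to\mathbb R$ is *locally cylindrical* if the following holds whenever $f$ is affine on a segment $[u_0-v,u_0+v]$: the number $\langle g,v\rangle$ is the same for all subgradients $g$ of $f$ at all points in some neighborhood of $u_0$.

In other words, the graph of $f$ near the midpoint of such a segment is made of parallel segments. This is a local version of Rockafellar's *faithful convexity* [9], [10], which requires $f$ to be affine on the whole line through the segment.

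**Proposition 1.**

1. Locally cylindrical functions are closed under sums and under composition with affine maps.
2. A finite convex function is locally cylindrical if it is univariate, strictly convex, real analytic, or piecewise linear-quadratic.
3. A norm is locally cylindrical if and only if it is polyhedral.

*Proof:* 1) If a sum of convex functions is affine on a segment, so is each term. Both claims now follow from the sum and chain rules for subgradients [8, Thms. 23.8, 23.9].

2) The first two cases are immediate. An analytic function that is affine on a segment is affine on its line. The subgradient inequality along that line then fixes $\langle g,v\rangle$ for every subgradient at every point.

If $f$ is piecewise linear-quadratic, the graph of $\partial f$ is a finite union of polyhedra [11, Prop. 12.30]. Suppose Definition 1 fails. Then one of these polyhedra contains points $(u_j,g_j)\to(u_0,g)$ with $\langle g_j-g,v\rangle\ne0$. Hence

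$$g+t(g_j-g)\in\partial f\big(u_0+t(u_j-u_0)\big)\qquad(0<t\le1).$$

Since $g\in\partial f(u_0\pm v)$, monotonicity gives $\langle g_j-g,\,t(u_j-u_0)\mp v\rangle\ge0$. Letting $t\to0$ gives a contradiction.

3) Polyhedral norms are covered by 2). Conversely, a norm is affine along rays. If it is locally cylindrical, each point $u$ of its unit sphere has a neighborhood on which all subgradients satisfy $\langle g,u\rangle=1$. Finitely many such neighborhoods, with centers $u_j$, cover the sphere. Every dual unit vector is a subgradient somewhere on the sphere. So the dual norm equals $\max_j\langle\cdot,u_j\rangle$, and both norms are polyhedral. ∎

**Remark 1.** The class contains every sum of convex losses of scalar linear predictions, with any quadratic or polyhedral regularizer. It does not contain the Euclidean norm in dimension at least two. It therefore also excludes the group LASSO penalty and the nuclear norm.

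## IV. Convergence Analysis

Convergence needs the cylindrical property only for $F$, and only at one point. Let $W=\operatorname{span}(S-S)$, and let $P$ and $P_\perp$ be the orthogonal projections onto $W$ and $W^\perp$.

**Assumption 2.** All subgradients of $F$ near some $x^*\in S$ are orthogonal to $W$.

This holds if $S$ is a single point or has interior. It also holds if the $f_i$ are locally cylindrical. To see this, take $x^*$ in the relative interior of $S$, and apply Definition 1 to $F$ along a basis of $W$, noting that $0\in\partial F(x^*)$.

We move the origin to an optimal point $x^*$ and normalize $F(0)=0$. When Assumption 2 is used, $x^*$ is the point it provides. For a tuple $h$ of finite convex functions with sum $F$, define

$$\mathcal G(h)=\Big\{g\in\prod_l\partial h_l(0):\sum_l g_l=0\Big\},\qquad \Lambda(h)=\{\lambda\in\operatorname{range}A:-A^T\lambda\in\mathcal G(h)\}.$$

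The matrix $A^T$ maps $\operatorname{range}A$ bijectively onto the tuples with zero sum. Hence $\Lambda(h)$, the set of optimal multipliers, is nonempty, compact and convex. Put

$$d_k=\operatorname{dist}\big(\lambda^k,\Lambda(h^k)\big),\qquad \epsilon_k=d_H\big(\Lambda(h^k),\Lambda(h^{k+1})\big),$$

where $d_H$ is the Hausdorff distance.

Subdifferentials of nonsmooth functions can jump under small perturbations. The first lemma shows that a fixed sum prevents this.

**Lemma 1.** Let the split be slowly varying, and let $\mathcal H$ be the closure of $\{h^k\}$ under locally uniform convergence. Then $\mathcal H$ is compact, $\Lambda$ is Hausdorff continuous on $\mathcal H$, and $\epsilon_k\to0$.

*Proof:* A pointwise bounded family of finite convex functions is equi-Lipschitz on bounded sets [8, Thm. 10.6]. So $\mathcal H$ is a compact metric space, and the distance between $h^k$ and $h^{k+1}$ tends to zero. It remains to prove that $\mathcal G$ is continuous.

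Let $C$ be the face of $\partial F(0)=\sum_l\partial h_l(0)$ that has $0$ in its relative interior. It does not depend on $h$. Set

$$\Gamma(h)=\Big\{g\in\prod_l\partial h_l(0):\sum_l g_l\in C\Big\}.$$

Exchange the $l$th entries of two members of $\Gamma(h)$. The two new sums lie in $\partial F(0)$, and their midpoint lies in $C$. Since $C$ is a face, both lie in $C$. Therefore $\Gamma(h)=\prod_l C_l(h)$ for compact convex sets $C_l(h)$ with $\sum_l C_l(h)=C$.

Limits of subgradients are subgradients of the limit. So, in each direction, the support function of $C_l(h)$ is upper semicontinuous in $h$. These support functions have a constant sum, so each is continuous. Thus $\Gamma$ is Hausdorff continuous.

Now let $h^{(j)}\to h$ and $g\in\mathcal G(h)$. Choose $g^{(j)}\in\Gamma(h^{(j)})$ tending to $g$, and let $s_j\in C$ be the sum of its entries. Then $s_j\to0$. The face $C$ contains a ball of some radius $r_0>0$ about $0$ in its span. If $s_j\ne0$, choose $\tilde g^{(j)}\in\Gamma(h^{(j)})$ with sum $-r_0s_j/\|s_j\|$, and replace $g^{(j)}$ by

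$$\frac{r_0\,g^{(j)}+\|s_j\|\,\tilde g^{(j)}}{r_0+\|s_j\|}.$$

This gives points of $\mathcal G(h^{(j)})$ that tend to $g$. Conversely, the sets $\mathcal G(h^{(j)})$ are uniformly bounded, and their limit points lie in $\mathcal G(h)$. ∎

Next fix $k\ge1$. Let $\lambda^*$ be the point of $\Lambda(h^{k+1})$ nearest to $\lambda^k$, and put

$$g^*=-A^T\lambda^*,\qquad \hat g=g^{k+1}-g^*,\qquad \hat h_l(u)=h_l^{k+1}(u)-h_l^{k+1}(0)-\langle g_l^*,u\rangle .$$

We suppress the dependence of these objects on $k$. They satisfy

$$\hat g_l\in\partial\hat h_l(x_l^{k+1}),\qquad \sum_l\hat h_l=F,\qquad 0\le\hat h_l\le F.\tag{5}$$

In particular, the $\hat h_l$ are Lipschitz on bounded sets, uniformly in $k$. Writing $\|x\|_Q^2=x^TQx$, define

$$V_k=\rho\|x^k\|_Q^2+\frac\rho2\|Ax^k\|^2+\frac{d_k^2}{\rho},$$

$$\delta_k=2\langle\hat g,x^{k+1}\rangle+\rho\|Ax^{k+1}\|^2+\rho\|x^{k+1}-x^k\|_Q^2 .$$

**Lemma 2.** For every split, all three terms of $\delta_k$ are nonnegative, and

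$$\sum_l\hat h_l(x_l^{k+1})\le\frac{\delta_k}2,\qquad \langle\hat g_l,u\rangle\le\hat h_l(u)+\frac{\delta_k}2\quad(u\in\mathbb R^n),\tag{6}$$

$$\|\lambda^k-\lambda^*\|\le c\big(\|\hat g\|+\sqrt{\delta_k}\big),\tag{7}$$

$$V_{k+1}\le V_k-\frac{\delta_k}2+c\,\epsilon_k\big(\|\hat g\|+\sqrt{\delta_k}\big).\tag{8}$$

*Proof:* The subgradient inequality reads $\hat h_l(u)\ge\hat h_l(x_l^{k+1})+\langle\hat g_l,u-x_l^{k+1}\rangle$. At $u=0$ it gives $0\le\hat h_l(x_l^{k+1})\le\langle\hat g_l,x_l^{k+1}\rangle$. Nonnegativity and (6) follow. Equation (2) can be written as

$$\hat g+A^T(\lambda^{k+1}-\lambda^*)+\rho Q(x^{k+1}-x^k)=0 .$$

Together with (3) and the injectivity of $A^T$ on $\operatorname{range}A$, this proves (7). Taking the inner product with $2x^{k+1}$ and using (3) gives

$$\rho\|x^{k+1}\|_Q^2+\frac1\rho\|\lambda^{k+1}-\lambda^*\|^2=\rho\|x^k\|_Q^2+\frac1\rho\|\lambda^k-\lambda^*\|^2-\delta_k .$$

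Since $\|\lambda^k-\lambda^*\|\le d_k+\epsilon_k$, we have $\|\lambda^k-\lambda^*\|^2\le d_k^2+2\epsilon_k\|\lambda^k-\lambda^*\|$. Also, $d_{k+1}\le\|\lambda^{k+1}-\lambda^*\|$ and $\rho\|Ax^{k+1}\|^2\le\delta_k$. These bounds and (7) give (8). ∎

The third lemma shows that every part inherits the cylindrical shape of $F$, on a neighborhood that does not depend on the split.

**Lemma 3.** Under Assumption 2 there is $r>0$, independent of $k$, with the following property. For $u\in W$ and $y\in W^\perp$ with $\|y\|\le r$,

$$\hat h_l(u+y)\ge\hat h_l(y),\quad\text{with equality if }\|u\|\le r .$$

*Proof:* Choose $r$ so that $F(u+y)=F(y)$ for $\|u\|,\|y\|\le r$. Convex functions with a constant sum are affine. So on this region

$$\hat h_l(u+y)=\hat h_l(y)+\langle a(y),u\rangle$$

for a continuous map $a$ with values in $W$.

Mollify $\hat h_l$. On a slightly smaller region, the Hessian of the mollified function is positive semidefinite and has a zero $W\times W$ block. Its $W\times W^\perp$ block must then vanish too, so the corresponding mollification of $a$ is constant. Letting the mollifier shrink shows that $a$ is constant. Since $\hat h_l\ge0=\hat h_l(0)$, this constant is $a(0)=0$.

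This proves the equality. The inequality follows because a local minimizer of the convex function $u\mapsto\hat h_l(u+y)$ is a global one. ∎

**Theorem 1.** Under Assumptions 1 and 2, Algorithm I converges for every slowly varying split and every initial state.

*Proof:* See the Appendix. ∎

**Remark 2.** The set $S$ may be unbounded. The proof uses only the identity $\sum_l h_l^k=F$, so different agents may also pass parts of the objective to one another. We do not claim that the multipliers converge.

## V. Non-convergence Analysis

In this section we show that the cylindrical property is necessary. The idea is to use the split to make the hidden nodes evaluate subgradients at small offsets from the network mean. The offsets must cancel over time, but their effect along $S$ need not. Perturbations that cancel in this way are known to move gradient descent along a set of minimizers [12]. Here we need an exact construction that works for any convex function outside the class.

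The next lemma reduces Algorithm I to a simpler recursion.

**Lemma 4.** Take $z^0\in\mathbb R^n$, points $\xi_i^k$ and subgradients $q_i^k\in\partial f_i(\xi_i^k)$ for $k\ge1$, and vectors $q_i^*$ with $\sum_i q_i^*=0$. Define

$$z^k=z^{k-1}-\tau\sum_i q_i^k,\qquad E_i^k=\sum_{s=1}^k(\xi_i^s-z^s),\qquad \mu_k=\max_i\big(\|q_i^k-q_i^*\|+\|E_i^k\|\big).\tag{9}$$

Then there are a linear split, vectors $b_i^*$, and $\theta\in(0,1)$ such that Algorithm I, started from $x_l^0=z^0$ for all $l$, satisfies

$$\|b_i^k-b_i^*\|+\|x_l^k-z^k\|\le cM_k,\qquad M_k=\theta^k+\sum_{s=1}^k\theta^{k-s}\mu_s .$$

In particular, if $\mu_k\to0$, the split is convergent and $x_l^k-z^k\to0$.

*Proof:* After substitution of (3), the row of (2) for a hidden node involves only that node's new state and earlier quantities. So we can choose $b_i^k$ recursively to make the hidden state equal to $\xi_i^k$, with subgradient $q_i^k-b_i^k$. The public node has gradient $b_i^k$, and (4) gives $\bar x^k=z^k$.

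Let $X_l^k=\sum_{s=1}^k(x_l^s-z^s)$ and $\Delta^2X^k=X^k-2X^{k-1}+X^{k-2}$, with $X^k=0$ and $\mu_k=0$ for $k\le0$. The hidden entries of $X^k$ are the $E_i^k$. Moreover, $\sum_l w_lX_l^k=0$ and $\lambda^k=\rho AX^k$. Since $z^k-z^{k-1}=O(\mu_k)$, equation (2) becomes

$$\rho^{-1}g^k+A^TAX^k+Q\Delta^2X^k=O(\mu_k).\tag{10}$$

Adding the two rows of each agent eliminates $b_i^k$. For the public entries $X^{\alpha k}$ we obtain

$$\mathcal LX^{\alpha k}+B\Delta^2X^{\alpha k}=-\rho^{-1}q^*+O(\mu_k+\mu_{k-1}+\mu_{k-2}).$$

Here $\mathcal L$ is the Laplacian of $G$, and $B\succ0$ is the identity plus the public block of $Q$.

Take a basis of $\mathbb R^N$ consisting of solutions of $\mathcal Lv=\nu Bv$. For each such $v$, put $Y^k=\sum_i(Bv)_iX_i^{\alpha k}$. If $\nu>0$, then

$$(1+\nu)Y^k-2Y^{k-1}+Y^{k-2}=\text{constant}+O(\mu_k+\mu_{k-1}+\mu_{k-2}).$$

Both characteristic roots have modulus $(1+\nu)^{-1/2}<1$. If $\nu=0$, we may take $v=\mathbf 1$. Then $B\mathbf 1$ lists the weights $w_l$ of the public nodes, so $\sum_l w_lX_l^k=0$ gives $Y^k=O(\mu_k)$.

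Choose $\theta<1$ larger than all the root moduli. Then $\|X^k-X^*\|\le cM_k$ for some $X^*$. The claims follow from $x_l^k-z^k=X_l^k-X_l^{k-1}$ and the public rows of (10). ∎

**Theorem 2.** Let $f:\mathbb R^m\to\mathbb R$ be convex and not locally cylindrical. Fix any network with $N\ge3$ and any parameters allowed by Assumption 1. There is a problem (1) in dimension $2m-1$ such that:

1. $f_1$ and $f_2$ are compositions of $f$ with affine maps, $f_3$ is a convex quartic polynomial, and the other objectives are zero;
2. $S$ is a compact segment;
3. for some convergent linear split, no state of Algorithm I has a limit, although all states start at the same optimal point.

*Proof:* *Step 1: small subgradients with a definite push.* Definition 1 fails on some segment. After an invertible affine change of variables, this segment is $[-2e_1,2e_1]$. Passing to a subsequence, and reversing $e_1$ if necessary, we find $u_j\to0$ and $g_j\in\partial f(u_j)$ with

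$$g_j\to g_\infty\in\partial f(0),\qquad \kappa_j:=\langle g_j-g_\infty,e_1\rangle>0 .$$

The function $\phi=f-f(0)-\langle g_\infty,\cdot\rangle$ is nonnegative and vanishes on the segment.

Let $\Phi(v)=\min_u\{\phi(u)+\frac12\|u-v\|^2\}$ be its Moreau envelope. The map $\nabla\Phi$ is monotone and $1$-Lipschitz, and it vanishes on the segment. Also, $q=\nabla\Phi(v)$ if and only if $q\in\partial\phi(v-q)$. So $v_j=u_j+g_j-g_\infty$ tends to $0$ and satisfies $\nabla\Phi(v_j)=g_j-g_\infty$.

For $t\in[0,1]$, put $q=\nabla\Phi(v_j+te_1)$ and $\xi=v_j+te_1-q$. Then

$$q\in\partial\phi(\xi),\qquad \|q\|\le\|v_j\|,\qquad \|\xi-te_1\|\le2\|v_j\|,\qquad \langle q,e_1\rangle\ge\kappa_j .\tag{11}$$

Discard finitely many $j$, so that $(1+\tau)\|v_j\|<1/4$.

*Step 2: the problem.* For $(t,y,y')\in\mathbb R\times\mathbb R^{m-1}\times\mathbb R^{m-1}$, let

$$f_1=f(t,y),\qquad f_2=f(1-t,y'),\qquad f_3=\tfrac14\|y\|^4+\tfrac14\|y'\|^4-\langle g_\infty,(0,y+y')\rangle .$$

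Subtracting affine functions whose gradients $q_i^*$ sum to zero reduces these to

$$\phi(t,y),\qquad \phi(1-t,y'),\qquad \tfrac14\|y\|^4+\tfrac14\|y'\|^4 .$$

This does not change the recursion for $z^k$ in (9), so we work with the reduced functions. The set $S$ lies on the $t$-axis and contains $0\le t\le1$. It is bounded because $\kappa_j>0$ forces $\phi(te_1)\to\infty$ as $t\to\infty$.

*Step 3: a block of five iterations.* Suppose that $z=(t,0,0)$ with $t\in[0,1]$, and that every $E_i$ is zero. Take $\xi=(\xi_\parallel,\xi_\perp)$ and $q=(q_\parallel,q_\perp)$ from (11), and put $t'=t-\tau q_\parallel$.

Let $\chi$ be the inverse of $y\mapsto\|y\|^2y$. It is an odd homeomorphism, homogeneous of degree $1/3$. Define

$$a_1=-q_\perp-\xi_\perp/\tau,\qquad a_2=\xi_\perp/\tau,\qquad (a_3,a_4,a_5)=(a,-2a,a),$$

where $a$ is determined by

$$\chi(a_1)+\chi(a_2)+(2-2^{1/3})\chi(a)=\xi_\perp .\tag{12}$$

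Choose the next five points and subgradients in (9) as follows.

- Agent 1 first uses $(\xi_\parallel,\xi_\perp,0)$ with subgradient $(q,0)$. It then uses $(2t'-\xi_\parallel,0,0)$ once and $(t',0,0)$ three times, with subgradient $0$.
- Agent 3 uses $(t',\chi(a_s),0)$ with gradient $(0,a_s,0)$, for $s=1,\dots,5$.
- Every other agent uses the point $z^k$ itself, with subgradient $0$.

In all five iterations $z$ has first coordinate $t'$ and $y'=0$, so these choices are valid. Its $y$-coordinates are

$$\xi_\perp,\quad 0,\quad -\tau a,\quad \tau a,\quad 0 .$$

The five values of $z$ therefore sum to $(5t',\xi_\perp,0)$. So do the five points of each agent, by (12) in the case of agent 3. Hence the block ends at $z=(t',0,0)$ with every $E_i$ zero again.

The block decreases $t$ by an amount between $\tau\kappa_j$ and $1/4$. By (11) and (12), the values of $\mu_k$ within it tend to zero as $j\to\infty$, uniformly in $t$. The symmetry $(t,y,y')\mapsto(1-t,y',y)$ exchanges agents 1 and 2 and gives a block that increases $t$.

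*Step 4: repetition.* Start at $t=1/2$. In phase $j$, use blocks of index $j$ to decrease $t$ until $t<1/4$, and then to increase it until $t>3/4$. Each phase is finite, and $t$ stays in $[0,1]$. Thus $\mu_k\to0$, while $z^k$ has no limit. Lemma 4 completes the proof. ∎

**Corollary 1.** Let $\mathcal F$ be a class of finite convex functions, in any number of variables, that contains the convex polynomials and is closed under composition with affine maps. Fix a network with $N\ge3$ and parameters as in Assumption 1. The following are equivalent.

1. Algorithm I converges on every solvable problem with objectives in $\mathcal F$, for all initial states and all convergent splits.
2. The same holds for all slowly varying splits.
3. Every member of $\mathcal F$ is locally cylindrical.

In particular, the locally cylindrical functions form the largest such class satisfying 1).

*Proof:* Proposition 1 and Theorem 1 show that 3) implies 2). Clearly 2) implies 1), and Theorem 2 shows that 1) implies 3). By Proposition 1, the locally cylindrical functions themselves meet the conditions on $\mathcal F$. ∎

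**Remark 3.** In Theorem 2 the agents still reach consensus, and the cost still tends to its minimum. What fails is that their common decision never settles. The split is a deterministic worst case, and we make no claim about independently sampled splits.

## VI. Smooth Objectives

Outside the locally cylindrical class, some rate is needed. We now find it when $\nabla F$ is $L$-Lipschitz.

In this case each $h_l^k$ is differentiable, because the subdifferentials of the parts sum to a single point. By (5), each $\nabla h_l^k$ is constant on $S$. As in [1], up to a constant factor, we measure the change of the split by

$$p(k)=\Big(\sum_l\|\nabla h_l^{k+1}(x^*)-\nabla h_l^k(x^*)\|^2\Big)^{1/2},\qquad x^*\in S .$$

### A. A Sufficient Rate

The exponent below reflects a known principle: evaluating the gradient of a smooth convex function at a shifted point causes only a second-order error [13].

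**Theorem 3.** If $\nabla F$ is Lipschitz and $\sum_k p(k)^2<\infty$, then Algorithm I converges from every initial state.

*Proof:* Take any $x^*\in S$ as the origin. Each $\Lambda(h^k)$ is a single point, and $\epsilon_k\le c\,p(k)$. Since $\hat h_l(u)\le F(u)\le\frac L2\|u\|^2$, choosing $u=\hat g_l/L$ in (6) gives $\|\hat g_l\|^2\le L\delta_k$. Then (8) and Young's inequality give

$$V_{k+1}\le V_k-\delta_k/4+c\,p(k)^2 .$$

So $V_k$ converges and $\delta_k\to0$. It follows that $Ax^k\to0$ and, by (7), that $d_k\to0$. Hence $V_k-\|\bar x^k-x^*\|^2/\tau\to0$, and $\|\bar x^k-x^*\|$ converges for every $x^*\in S$.

By (5) and (6), every cluster point of the bounded sequence $\bar x^k$ lies in $S$. Taking one of them as $x^*$ finishes the proof. ∎

### B. Sharpness in a Rendezvous Problem

Two agents in the plane, located at $(-3,0)$ and $(3,0)$, want to minimize their total travel distance:

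$$f_1(u)=\varphi\big(u+(3,0)\big),\qquad f_2(u)=\varphi\big(u-(3,0)\big).\tag{13}$$

Here $\varphi(u)=\|u\|$ for $\|u\|\ge1$, and $\varphi(u)=(1+\|u\|^2)/2$ otherwise. The smoothing only serves to make the gradients Lipschitz. The construction below works equally for the plain Euclidean distance.

**Theorem 4.** Let $\varepsilon_k>0$ satisfy $\varepsilon_k\to0$, $\varepsilon_{k+1}/\varepsilon_k\to1$ and $\sum_k\varepsilon_k^2=\infty$. For problem (13) and any parameters allowed by Assumption 1, there is a linear split with

$$\|b_i^k-b_i^*\|=O(\varepsilon_k),\qquad p(k)=O(\varepsilon_k),$$

for which Algorithm I, started at the origin, does not converge.

*Proof:* We apply Lemma 4 with $q_1^*=(1,0)=-q_2^*$. For $|t|\le2$ and $|s|<1$,

$$\nabla f_1\Big(t,\frac{(3+t)s}{\sqrt{1-s^2}}\Big)=\big(\sqrt{1-s^2},\,s\big),\qquad \nabla f_2\Big(t,\frac{(3-t)s}{\sqrt{1-s^2}}\Big)=\big(-\sqrt{1-s^2},\,s\big).$$

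Suppose that $z=(t,0)$ with $|t|\le3/2$, and that $E_1=E_2=0$. For a small $e>0$, let the two agents use these points, with $t$ fixed, for the four parameter pairs

$$(s_1,s_2)=(2e,-e),\quad(0,-e),\quad(-2e,e),\quad(0,e).$$

The second coordinates of $z$ are $-\tau e,\,0,\,\tau e,\,0$. They sum to zero, as do the second coordinates of each agent's four points. The first coordinate of $z$ increases by

$$2\tau\big(2\sqrt{1-e^2}-1-\sqrt{1-4e^2}\big)=2\tau e^2+O(e^4).$$

Each $E_i$ now lies on the first axis and has size $O(e^2)$. In a fifth iteration, agent $i$ uses the point $z-E_i$, where its gradient is $q_i^*$. This leaves $z$ in place and resets $E_i$ to zero. Throughout the block, $\mu_k=O(e)$. Exchanging $s_1$ and $s_2$ reverses the motion.

In block $j=0,1,\dots$, take $e=\kappa\varepsilon_{5j+1}$, where $\kappa>0$ is a sufficiently small constant. The displacements have infinite total length, so we can move alternately to $t>1$ and to $t<-1$ forever. The ratio condition gives $\mu_k=O(\varepsilon_k)$ and then $M_k=O(\varepsilon_k)$. Lemma 4 completes the proof. ∎

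**Remark 4.** For smooth convex objectives, the bound $\|b_i^k-b_i^*\|=O(k^{-a})$ therefore guarantees convergence exactly when $a>1/2$. Even $O\big((k\log k)^{-1/2}\big)$ is not enough. If travel in (13) is measured in the $\ell_1$ or $\ell_\infty$ norm, Theorem 1 shows that no rate is needed.

## VII. Conclusions

We identified the convex objectives for which a function decomposition may converge at an arbitrary rate without preventing the agents from settling on a solution. They are the locally cylindrical functions, and for them a slowly varying split is already enough. Every other convex function gives a problem on which a convergent split moves the agents back and forth along the solution set. For general smooth convex objectives, square summability of the changes is the sharp rate condition.

## Appendix

### A. Proof of Theorem 1

Since $\rho\|x\|_Q^2=\|\bar x\|^2/\tau+\rho\|x-\mathbf 1\otimes\bar x\|_Q^2$, we can write $V_k=\|P\bar x^k\|^2/\tau+R_k$, where

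$$R_k=\frac{\|P_\perp\bar x^k\|^2}{\tau}+\rho\|x^k-\mathbf 1\otimes\bar x^k\|_Q^2+\frac\rho2\|Ax^k\|^2+\frac{d_k^2}{\rho}.$$

By (5) and (6), $\|\hat g_l\|\le\max_{\|u\|\le1}F(u)+\delta_k/2$. So (8) gives

$$V_{k+1}\le V_k-\delta_k/2+c\,\epsilon_k(1+\delta_k),\tag{14}$$

and $\epsilon_k\to0$ by Lemma 1. We will show that $V_k$ decreases when $R_{k+1}$ is large, and that $\|P\bar x^k\|$ does not increase when $R_{k+1}$ is small.

*Step 1: along any subsequence on which $\delta_k\to0$, we have $R_{k+1}\to0$.*

Write $x=x^{k+1}$. Then $Ax\to0$, so $x_l-\bar x\to0$ for every $l$. Let $\vartheta$ be the largest number in $(0,1]$ with $\vartheta\max_l\|P_\perp x_l\|\le r$. Lemma 3, convexity and (6) give

$$\sum_l\hat h_l(\vartheta P_\perp x_l)\le\sum_l\hat h_l(\vartheta x_l)\le\sum_l\hat h_l(x_l)\le\delta_k/2 .$$

The $\hat h_l$ are uniformly Lipschitz on the ball of radius $r$, so $F(\vartheta P_\perp\bar x)\to0$. Since $S\subset W$, the function $F$ is positive on $W^\perp\setminus\{0\}$. Hence $\vartheta P_\perp\bar x\to0$, and then $\vartheta\max_l\|P_\perp x_l\|\to0$. This forces $\vartheta=1$ eventually, and so $P_\perp\bar x\to0$.

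It remains to treat $d_{k+1}$. By (7), (3) and Lemma 1, the multipliers $\lambda^{k+1}$ are bounded along the subsequence. Take any further subsequence with $\lambda^{k+1}\to\lambda$ and $h^{k+1}\to h\in\mathcal H$. Equation (2) gives $g^{k+1}\to-A^T\lambda$. The second inequality of (6) says that

$$\langle g_l^{k+1},u\rangle\le h_l^{k+1}(u)-h_l^{k+1}(0)+\delta_k/2\qquad(u\in\mathbb R^n).$$

In the limit, $\lambda\in\Lambda(h)$. Lemma 1 now gives $d_{k+1}\to0$, which proves the claim.

*Step 2: there is $\eta_0>0$ such that $R_{k+1}\le\eta_0$ implies*

$$\|P\bar x^{k+1}\|^2\le\|P\bar x^k\|^2-r\|P\bar x^{k+1}-P\bar x^k\| .\tag{15}$$

We apply, within the slices parallel to $W$, the classical finite-length argument for solution sets with interior [14, Ch. 5], [7, Thm. 4.2].

Write $x=x^{k+1}$ again. Choose $\eta_0$ so that $R_{k+1}\le\eta_0$ implies $\|P_\perp x_l\|\le r$ and $\|x_l-\bar x\|\le r/2$ for all $l$. For $u\in W$ with $\|u\|\le r$, Lemma 3 gives $\hat h_l(u+P_\perp x_l)\le\hat h_l(x_l)$. The subgradient inequality then gives $\langle\hat g_l,Px_l-u\rangle\ge0$. Optimizing over $u$ yields $\langle P\hat g_l,x_l\rangle\ge r\|P\hat g_l\|$, and therefore

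$$\langle P\hat g_l,\bar x\rangle\ge\tfrac r2\|P\hat g_l\| .$$

By (4), the vector $v=P\bar x^k-P\bar x$ equals $\tau\sum_l P\hat g_l$. Thus $2\langle v,P\bar x\rangle\ge r\|v\|$. Expanding $\|P\bar x+v\|^2$ proves (15).

*Step 3: $R_k\to0$.*

Fix $\eta\in(0,\eta_0]$. By Step 1, there is $\delta>0$ such that, for all large $k$, $R_{k+1}>\eta$ implies $\delta_k\ge\delta$. Define

$$\Psi_k=\|P\bar x^k\|^2/\tau+\max\{R_k,\eta\}\ \ge\ V_k .$$

If $R_{k+1}\le\eta$, then (15) gives $\Psi_{k+1}\le\Psi_k$. If $R_{k+1}>\eta$ and $k$ is large, then (14) gives

$$\Psi_{k+1}=V_{k+1}\le V_k-\delta/4\le\Psi_k-\delta/4 .$$

Since $\Psi_k\ge0$, the second case occurs only finitely often. As $\eta$ was arbitrary, $R_k\to0$.

*Step 4: convergence.*

Inequality (15) now holds for all large $k$. So $\sum_k\|P\bar x^{k+1}-P\bar x^k\|<\infty$, and $P\bar x^k$ has a limit $x^\infty$. Because $R_k\to0$, every state tends to $x^\infty$ and $V_k$ converges. Then (14) gives $\delta_k\to0$, and (5) and (6) give $F(x^\infty)=0$. Thus $x^\infty\in S$. ∎
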